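# Optional Stopping Within a Large Fixed Budget Removes the Asymptotic False Declarations of Two-Class Uncertain Naïve Bayes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Uncertain naïve Bayes draws each likelihood from its Dirichlet posterior. As observation nodes accumulate, it can become certain of the wrong class, because the quasi-divergence that drives it can be negative. This paper asks whether the failure can be removed by changing only when training stops, with the uniform priors and the inference untouched. For two classes, $K$-valued nodes, and every sufficiently large budget of $N$ samples per class, a randomized stopping rule is constructed whose quasi-divergence is positive for all pairs of distinct likelihoods. For fixed $K$, the rule departs from ordinary balanced training at a fraction $O(1/N)$ of the nodes, and this order is optimal. Every rule with this guarantee must depend on the data, must sometimes unbalance the classes, and needs $N>K^{3/4}/5$. For binary nodes, the smallest worst-case expected number of samples left unread tends to exactly two per node as $N\to\infty$.**

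***Index Terms*—Uncertain Bayesian networks, second-order probabilities, optional stopping, class imbalance**

## I. Introduction

Naïve Bayes fuses the reports of many sensors by multiplying their likelihoods. When the likelihoods are learned from limited data, second-order probabilities carry the resulting uncertainty through to the queried class [1], [2]. Kaplan and Hare [3] showed that, as the number of sensors grows, this inference is governed by an expected log-likelihood ratio called the *uncertain quasi-divergence*. When it is negative, the aleatoric and epistemic uncertainties vanish while the declared class is wrong. They also found that imbalanced training data enlarge the region where this happens for the minority class.

The established response to such finite-sample effects is to change the score. High-dimensional classifiers have been given scale and bias corrections [4], [5]. Fair ensemble scores [6] and proper losses for generative models [7] are designed so that their expectation favors the true distribution. A quadratic loss needs only two samples for this, and a specially built estimator recovers the logarithmic loss under Poisson sampling [7]. Sequential unbiased estimation likewise chooses the estimator together with the sampling plan [8]. All of these replace the quantity that the posterior supplies.

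Other work keeps the classifier and changes its data. Undersampling is used to restore class balance [9], [10], and budgeted learning selects samples for naïve Bayes so as to reduce the expected loss under a prior [11]. These methods do not guarantee the correct sign for every pair of likelihoods.

This paper asks whether a stopping rule alone can give that guarantee. A stopping rule does not alter the posterior [12], so the inference of [3] can be used as it stands. It does alter how often each posterior occurs. For two classes and every large enough budget, this freedom is shown to suffice. The repair requires class imbalance, and for binary nodes its asymptotic price is found exactly.

Section II recalls the inference, and Section III defines sequential training. Section IV gives the results, which Section V illustrates. Sections VI and VII discuss limitations and conclude.

## II. Uncertain Naïve Bayesian Networks

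The parent has value $h\in\{0,1\}$, and each child takes one of $K\ge2$ values. The conditional probability mass functions (pmfs) of a child are $\mathbf p$ for $h=1$ and $\mathbf q$ for $h=0$. Both lie in the closed simplex $\mathcal S$ and are given independent uniform priors. Training counts $\mathbf n_h$ then lead to Dirichlet posteriors with parameters $\mathbf n_h+\mathbf 1$.

A Monte Carlo *trace* draws $\hat{\mathbf p}_i,\hat{\mathbf q}_i$ from these posteriors at each node $i$. From observations $z_1,\dots,z_Z$ it computes

$$\hat P(h=1|\mathbf z)=\frac1{1+e^{-\mathcal L}},\qquad \mathcal L=\sum_{i=1}^{Z}\log\frac{\hat p_{i,z_i}}{\hat q_{i,z_i}}.\tag{1}$$

Let $H_j$ be the $j$-th harmonic number. Given counts $\mathbf n$ with total $|\mathbf n|$, the posterior mean of $\log\hat p_k$ equals, up to an additive constant,

$$s_k(\mathbf n)=H_{n_k}-H_{|\mathbf n|+K-1}+H_{K-1}.$$

One more sample from $\mathbf q$ changes $\mathbf p\cdot\mathbf s(\mathbf n)$ on average by

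$$d_{\mathbf n}(\mathbf p,\mathbf q)=\sum_k\frac{p_kq_k}{n_k+1}-\frac1{|\mathbf n|+K}.\tag{2}$$

By the Cauchy–Schwarz inequality $d_{\mathbf n}(\mathbf p,\mathbf p)\ge0$, with equality only if $\mathbf p\propto\mathbf n+\mathbf 1$.

For a fixed number $m$ of samples from $\mathbf p$, the mean of $s_k$ is $\lambda_m(p_k)$, where [3, Appendix A]

$$\lambda_m(t)=\sum_{i=1}^m\left(\frac{1-(1-t)^i}{i}-\frac1{i+K-1}\right).\tag{3}$$

Balanced training with $m$ samples per class therefore has quasi-divergence

$$D_m(\mathbf p,\mathbf q)=\sum_kp_k\big(\lambda_m(p_k)-\lambda_m(q_k)\big).$$

Set $g_m(\mathbf p)=\sum_kp_k\lambda_m(p_k)$. This is the expected sum of $m$ successive values of $d_{\mathbf n}(\mathbf p,\mathbf p)$, the first two of which cannot both vanish. Hence, on $\mathcal S$,

$$g_1\ge0,\qquad g_m>0\quad(m\ge2).\tag{4}$$

## III. Sequential Training Protocols

Each node has two independent streams of $N$ independent samples, one stream per class. A *protocol with budget $N$* repeatedly chooses to read the next sample of one stream or to stop. Its choices may depend on the samples already read and on an independent random seed. It ends with $\tau_h$ samples of class $h$, and all of them enter the counts $\mathbf n_h$. The likelihood is proportional to $\prod_kp_k^{n_{1,k}}q_k^{n_{0,k}}$, so the Dirichlet posteriors remain exact.

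The quasi-divergences when the true class is 1 and 0 are

$$D^{(1)}=\mathbf p\cdot E[\mathbf s(\mathbf n_1)-\mathbf s(\mathbf n_0)],\qquad D^{(0)}=\mathbf q\cdot E[\mathbf s(\mathbf n_0)-\mathbf s(\mathbf n_1)].$$

A protocol is *safe* if both are positive whenever $\mathbf p\ne\mathbf q$. Its *cost* is the worst-case expected number of unread samples,

$$\rho=\sup_{\mathbf p,\mathbf q}E[2N-\tau_1-\tau_0].$$

Exchanging the roles of the classes with probability $1/2$ preserves safety and does not raise the cost. We therefore work with symmetric protocols and write $D=D^{(1)}$. Then $D^{(0)}(\mathbf p,\mathbf q)=D(\mathbf q,\mathbf p)$ and $D(\mathbf p,\mathbf p)=0$.

Let $\mathbf n_h(m)$ count the first $m$ samples of stream $h$. The event $\{\tau_h\le m\}$ does not depend on later samples of that stream, so (2) gives

$$D=D_N-\sum_{m<N}E\big[1_{\tau_1\le m}\,d_{\mathbf n_1(m)}(\mathbf p,\mathbf p)\big]+\sum_{m<N}E\big[1_{\tau_0\le m}\,d_{\mathbf n_0(m)}(\mathbf p,\mathbf q)\big].\tag{5}$$

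The construction realizes polynomials as probabilities, in the manner of a Bernoulli factory [13]. A polynomial $f$ on $\mathcal S$ of degree at most $n$ has a unique unbiased estimator $\hat f$ based on the counts of $n$ samples. Write $\|f\|_n=\max|\hat f|$. Splitting the sample and then conditioning on the counts shows that $\|fg\|_{n+n'}\le\|f\|_n\|g\|_{n'}$. For fixed $f$, the estimator is uniformly within $O(1/n)$ of the value of $f$ at the empirical pmf.

Fix an integer $M<N$. A *control* is a vector $\mathbf c=(c_1,\dots,c_M)$ of polynomials on $\mathcal S$. Suppose that a control $\boldsymbol\pi$ has degree at most $N$ and that its estimators from $N$ samples satisfy

$$\hat\pi_m\ge0,\qquad\sum_m\hat\pi_m\le\epsilon\le1.\tag{6}$$

It defines the following protocol.

1. Choose a leading class by a fair coin. Read all $N$ of its samples, obtaining counts $\mathbf n$.
2. From the other class, read all $N$ samples with probability $1-\epsilon$. Read exactly $m$ samples with probability $\hat\pi_m(\mathbf n)$, for $1\le m\le M$. Otherwise read none.

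Averaging over the coin gives

$$2D=(2-\epsilon)D_N+\Delta_{\boldsymbol\pi},\tag{7}$$

where

$$\Delta_{\mathbf c}(\mathbf p,\mathbf q)=\sum_{m=1}^M\sum_kp_k\big[c_m(\mathbf q)\lambda_m(p_k)-c_m(\mathbf p)\lambda_m(q_k)\big].$$

## IV. Theory

The first lemma isolates the part of the quasi-divergence that can be negative. The split is analogous to the Bregman form of a proper score [14] and to the variance terms in [6], [7].

**Lemma 1.** *For $m\ge1$,*

$$D_m(\mathbf p,\mathbf q)=B_m(\mathbf p,\mathbf q)+\Phi_m(\mathbf p)-\Phi_m(\mathbf q),\tag{8}$$

*where*

$$B_m=\sum_k\int_{q_k}^{p_k}(p_k-t)\lambda_m'(t)\,dt,\qquad\Phi_m(\mathbf p)=\sum_k\frac{(1-p_k)^{m+1}}{m+1}.$$

*The Bregman divergence $B_m$ lies between $\frac12\|\mathbf p-\mathbf q\|^2$ and $\frac m2\|\mathbf p-\mathbf q\|^2$. It increases to $D_{KL}(\mathbf p\|\mathbf q)$ as $m\to\infty$.*

*Proof.* Integrating $t\lambda_m'(t)=1-(1-t)^m$ from $q_k$ to $p_k$ and summing gives (8). The function $\lambda_m'(t)=\sum_{i<m}(1-t)^i$ lies in $[1,m]$ and increases to $1/t$. □

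Say that a control $\mathbf c$ *cancels $\Phi$ with error $\eta$* if

$$|\Delta_{\mathbf c}(\mathbf p,\mathbf q)+\Phi(\mathbf p)-\Phi(\mathbf q)|\le\eta B_N(\mathbf p,\mathbf q)\quad\text{for all }\mathbf p,\mathbf q\in\mathcal S.$$

The aim is to cancel $\Phi_N$. There are two obstacles, and each of the next two lemmas removes one. First, probabilities cannot be negative, so a positive control that adds no bias of its own is needed. Second, $\Phi_N$ has degree up to $N+1$, whereas the leading class supplies only $N$ samples.

Below, $M\ge M_0$ is fixed, where $M_0\ge4K$ depends only on $K$ and is specified in Appendix B. Implied constants may depend on $K$ and $M$ but not on $N$, $\mathbf p$, or $\mathbf q$.

**Lemma 2.** *There is a control $\mathbf b$, independent of $N$, that cancels $0$ with error $O(1)$ and satisfies $b_m>0$ and $\sum_mb_m<1$ on $\mathcal S$.*

*Proof.* See Appendix A. □

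**Lemma 3.** *Let $\Phi=\sum_{i=0}^{M+1}\alpha_i\Phi_{N-i}$ with $\alpha_i=O(1)$. For large $N$, some control $\mathbf c$ of degree at most $N$ cancels $\Phi$, and both its error and $\max_m\|c_m\|_N$ are*

$$O\Big(N^{-1}\Big|\sum_i\alpha_i\Big|+N^{-3/2}\Big).$$

*Proof.* See Appendix B. □

These ingredients give the main result.

**Theorem 1.** *For every $K\ge2$ there are constants $C$ and $N_0>C$ with the following property. For each $N\ge N_0$, some symmetric protocol with budget $N$ reads all $2N$ samples with probability at least $1-C/N$ and satisfies*

$$|D(\mathbf p,\mathbf q)-B_N(\mathbf p,\mathbf q)|\le\frac CNB_N(\mathbf p,\mathbf q)\quad\text{for all }\mathbf p,\mathbf q\in\mathcal S.\tag{9}$$

*In particular, it is safe. Suppose that it is run independently at nodes whose pmfs are arbitrary apart from the condition*

$$\liminf_{Z\to\infty}\frac1Z\sum_{i=1}^Z\|\mathbf p_i-\mathbf q_i\|^2>0.$$

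*Then the probability that a trace assigns to the true class tends to one almost surely as $Z\to\infty$.*

*Proof.* By Lemma 2 there is $\delta>0$ such that $\hat b_m\ge\delta$ and $\sum_m(\hat b_m+\delta)\le1$ for all large $N$.

Suppose that $\mathbf c$ and $\mathbf c^*$ have degree at most $N$ and that their sum cancels $\Phi_N$ with error $O(1/N)$. Suppose also that

$$\|c_m\|_N\le\beta,\qquad\hat c_m^*\ge0,\qquad\sum_m\hat c^*_m\le\beta^*,$$

with $\beta,\beta^*=O(1/N)$. Lemma 3 provides such a pair with $\mathbf c^*=\mathbf 0$; Appendix D will use another. Set

$$\epsilon=2\beta^*+\frac{2\beta}\delta,\qquad\boldsymbol\pi=(2-\epsilon)(\mathbf c+\mathbf c^*)+\frac{2\beta}\delta\mathbf b.\tag{10}$$

Then (6) holds for large $N$. By (7) and (8),

$$2D=(2-\epsilon)\big[B_N+\Phi_N(\mathbf p)-\Phi_N(\mathbf q)+\Delta_{\mathbf c+\mathbf c^*}\big]+\frac{2\beta}\delta\Delta_{\mathbf b}=\big(2+O(1/N)\big)B_N.$$

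This proves (9).

The terms of $\mathcal L$ in (1) are independent. Their variances are uniformly bounded, since only finitely many Dirichlet posteriors can occur. If $h=1$, the $i$-th term has mean at least $\frac12(1-C/N)\|\mathbf p_i-\mathbf q_i\|^2$. Kolmogorov's strong law gives $\mathcal L\to\infty$ almost surely. The case $h=0$ is symmetric. □

Thus the traces still concentrate, as in [3], but now on the true class. By (9) and Lemma 1, the quasi-divergence still approaches the Kullback–Leibler divergence as the budget grows. The next theorem shows that the main features of the protocol are forced.

**Theorem 2.** *Every safe protocol with budget $N$ has the following properties.*

1. *The pair $(\tau_1,\tau_0)$ is not independent of the data.*
2. *If $N\ge K$, then $\rho\ge(K-1)/(8H_{K-1})$.*
3. *For some $\mathbf p,\mathbf q$, the event $\max_h\tau_h>\frac K{K-1}\min_h\tau_h$ has positive probability.*
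4. *The budget satisfies $N>K^{3/4}/5$. If $K=2$, then $N\ge3$.*

*Proof.* See Appendix C. □

At most $2N$ samples can go unread, so the second property shows that the probability $C/N$ in Theorem 1 has the optimal order in $N$. For binary nodes the optimal cost can be identified.

**Theorem 3.** *For $K=2$, the infimum of the cost over safe protocols with budget $N$ tends to $2$ as $N\to\infty$.*

*Proof.* See Appendix D. □

## V. Examples

Consider $\mathbf p=[.3,.7]^T$ and $\mathbf q=[.1,.9]^T$, the case simulated in [3]. The decomposition (8) reads

$$D_2=0.0600-0.1200=-0.0600,\qquad D_5=0.09618-0.06884=0.02734.$$

The false declaration with two samples is due entirely to $\Phi_2$. With five samples, $\Phi_5$ still removes over 70% of the Bregman term.

A one-sample calculation shows why one class should govern the training of the other. Let $\mathbf u$ be the uniform pmf, and let $\chi(\mathbf p)=\|\mathbf p-\mathbf u\|$. Then $D_1=(\mathbf p-\mathbf u)\cdot(\mathbf p-\mathbf q)$, which takes both signs. Suppose instead that each class received its sample with probability equal to $\chi$ of the *other* class. The quasi-divergence would be

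$$\chi(\mathbf p)\big[\chi(\mathbf p)\chi(\mathbf q)-(\mathbf p-\mathbf u)\cdot(\mathbf q-\mathbf u)\big]\ge0.$$

This idealized rule needs to know the pmfs. Lemma 2 supplies a strictly positive polynomial counterpart, which can be estimated from samples.

The nearly optimal binary protocol of Appendix D is easy to describe, up to corrections of probability $O(N^{-3/2})$. With probability $2(M+1)/(MN)$, the second class is cut short. In that case it receives $M$ samples if $N-M$ randomly chosen samples of the leading class all agree, and none otherwise. The corrections make the cancellation exact to first order at $\mathbf p=\mathbf q$.

## VI. Discussion

Fixed imbalance biases the declaration toward the majority class [3]. Theorem 2 shows that insisting on balance also rules out safety, even when the common sample size is chosen adaptively. For binary nodes, one class must sometimes receive more than twice as many samples as the other. The protocol of Theorem 1 needs no extra data, since it can be run on an existing balanced training set.

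Keeping the inference unchanged has a price. A redesigned quadratic score needs two samples for every alphabet [7], whereas a safe protocol needs a budget of order at least $K^{3/4}$.

The constants $C$ and $N_0$ are not computed here, and the proof should be expected to give large values. The exact cost is determined only for $K=2$ and $N\to\infty$. The results concern two classes, uniform priors, and the posterior sampling in (1). They do not cover naïve Bayes with posterior means in place of draws, and they do not assert calibration for a finite number of nodes.

## VII. Conclusion

For two classes and a sufficiently large fixed budget, a stopping rule removes the asymptotic false declarations of uncertain naïve Bayes whenever the nodes are informative on average. It leaves a bounded expected number of samples unread, and for binary nodes the optimal number tends to two. Open questions include the smallest safe budget, the exact cost for $K>2$, and the case of more than two classes.

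## Appendix A
## Proof of Lemma 2

Let $\langle\phi\rangle=(K-1)\int_0^1\phi(t)(1-t)^{K-2}dt$. By (3), $\lambda_m$ has degree $m$ and $\langle\lambda_m\rangle=0$. Hence $\lambda_1,\dots,\lambda_M$ form a basis of the space $\mathcal V$ of polynomials with degree at most $M$ and zero mean. Another basis is $\phi_r(t)=t^r-\langle t^r\rangle$, for $1\le r\le M$. We first construct two families of controls.

*Multiplier controls.* Let $P$ be the orthogonal polynomial of degree $2K$ with $\langle t^iP\rangle=0$ for $i<2K$ and $\langle t^{2K}P\rangle=1$. The polynomial $\Pi_{\mathbf q}(t)=\prod_k(t-q_k)^2$ is monic of degree $2K$, so $1-\Pi_{\mathbf q}P\in\mathcal V$. Write

$$1-\Pi_{\mathbf q}P=\sum_mv_m(\mathbf q)\lambda_m.$$

Each $v_m$ has degree at most $2K$. For any polynomial $\Phi$,

$$\Delta_{\Phi\mathbf v}+\Phi(\mathbf p)-\Phi(\mathbf q)=\sum_kp_k\big[\Phi(\mathbf p)(\Pi_{\mathbf p}P)(q_k)-\Phi(\mathbf q)(\Pi_{\mathbf q}P)(p_k)\big].$$

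Both $\Pi_{\mathbf p}(q_k)$ and $\Pi_{\mathbf q}(p_k)$ lie in $[0,(p_k-q_k)^2]$. By Lemma 1,

$$\Phi\mathbf v\ \text{ cancels }\ \Phi\ \text{ with error }\ O(\max\nolimits_{\mathcal S}|\Phi|).\tag{11}$$

*Gradient controls.* Define $X:\mathcal S\to\mathbb R^M$ and an operator on functions of $x\in\mathbb R^M$ by

$$X_r(\mathbf p)=\sum_kp_k\phi_r(p_k),\qquad w_r=\frac{r+1}{2r+1},\qquad\mathcal A=\sum_rw_rx_r\frac\partial{\partial x_r}.$$

For smooth $F$, let $F_r=(\partial F/\partial x_r)\circ X$, and define $\mathbf c^F$ by

$$\sum_mc^F_m\lambda_m=\sum_rw_rF_r\phi_r.$$

The function $\Delta_{\mathbf c^F}$ vanishes at $\mathbf q=\mathbf p$. Its differential in $\mathbf q$ there is

$$\sum_rw_r\Big(X_r\,dF_r-\frac r{r+1}F_r\,dX_r\Big)=d\big[(\mathcal AF-F)\circ X\big],\tag{12}$$

because $w_rr/(r+1)=1-w_r$. For a fixed polynomial $F$, Taylor's theorem now shows that $\mathbf c^F$ cancels $(\mathcal AF-F)\circ X$ with error $O(1)$.

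*A positive solution of $\mathcal AF=F$.* Let $T$ send $\phi\in\mathcal V$ to $\int_0^1\phi(u^2t)\,du$ minus its mean, and let $W=(I+T)/2$. Then $W\phi_r=w_r\phi_r$.

Up to a constant, $\lambda_m(t)$ is the mean of $H_{\mathrm{Bin}(m,t)}$. Since $\mathrm{Bin}(m,u^2t)$ has the law of $\mathrm{Bin}(\mathrm{Bin}(m,u^2),t)$,

$$T\lambda_m=\sum_{j=1}^m\lambda_j\int_0^1\binom mju^{2j}(1-u^2)^{m-j}du.$$

All these coefficients are positive. Writing $\lambda_M=\sum_ra_r\phi_r$, it follows for $\theta\ge0$ that

$$We^{\theta W}\lambda_M=\sum_ra_rw_re^{\theta w_r}\phi_r=\sum_m\zeta_m(\theta)\lambda_m,\qquad\zeta_m(\theta)\ge\zeta_m(0)>0.\tag{13}$$

Let $f(\theta,x)=\sum_ra_re^{\theta w_r}x_r$. By (13) and (4),

$$\partial_\theta f(\theta,X(\mathbf p))=\sum_m\zeta_m(\theta)g_m(\mathbf p)\ge\zeta_M(0)\min_{\mathcal S}g_M>0.$$

Choose $R$ and then $\theta_0$ so that $f(0,x)<R<f(\theta_0,x)$ on $X(\mathcal S)$. By compactness, these inequalities and the positivity of $\partial_\theta f$ on $[0,\theta_0]$ persist in a neighborhood of $X(\mathcal S)$. There, $f(\theta(x),x)=R$ defines a smooth function with values in $(0,\theta_0)$.

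Take $F=e^{-\theta(x)}$. Implicit differentiation gives $\partial F/\partial x_r=Fa_re^{\theta w_r}/\partial_\theta f$. Therefore

$$\mathcal AF=F,\qquad c^F_m=F\zeta_m(\theta)/\partial_\theta f>0.$$

*A polynomial solution.* By the Weierstrass theorem, choose a polynomial $\tilde F$ that approximates $F$ and its gradient uniformly on $X(\mathcal S)$. Then $e=(\mathcal A\tilde F-\tilde F)\circ X$ is uniformly small. For a close enough approximation, the control $\mathbf b=\mathbf c^{\tilde F}-e\mathbf v$ is strictly positive. By (11) and (12), it cancels $e-e=0$ with error $O(1)$. Rescaling gives $\sum_mb_m<1$. □

## Appendix B
## Proof of Lemma 3

Let $Y_j=K^{-1}\sum_k(2p_k-1)^j$, so that $\|Y_j\|_j\le1$. The binomial theorem gives

$$\Phi_n=\frac K{n+1}\sum_j(-1)^j\binom{n+1}j2^{-n-1}Y_j.$$

The laws $\mathrm{Bin}(n,\frac12)$ and $\mathrm{Bin}(n+1,\frac12)$ differ by $O(n^{-1/2})$ in total variation. Thus $\Phi=\sum_{j\le N+1}y_jY_j$ with

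$$\sum_j|y_j|=O\Big(N^{-1}\Big|\sum_i\alpha_i\Big|+N^{-3/2}\Big).$$

The terms with $j\le N-2K$ are cancelled by their product with $\mathbf v$. That product has degree at most $N$, and it obeys the claimed bounds by (11) and submultiplicativity. The remaining terms have $y_j=O(N^{2K}2^{-N})$. Call their sum $\Phi^{\rm top}$.

*Reduction to $M$ variables.* The functions $Y_0$ and $Y_1$ are constants in $[-1,1]$. Each $Y_{r+1}$ is affine in $X_1,\dots,X_r$, with a nonzero coefficient on $X_r$. The same formulas make $Y_2,\dots,Y_{M+1}$ affine coordinates on $\mathbb R^M$, in which

$$\mathcal AY_{r+1}=w_rY_{r+1}+(\text{an affine function of }Y_2,\dots,Y_r).\tag{14}$$

Give $Y_j$ weight $j$. For a polynomial $G$ in these coordinates, let $|G|$ be the sum of the absolute values of its coefficients. If $G$ has weight at most $n$, then $\|G\circ X\|_n\le|G|$.

For an integer $J\ge4$, let $e_i$ be the elementary symmetric functions of the $K$ numbers $(2p_k-1)^J$. Newton's identities express $e_i$ as a polynomial of weight $iJ$ in $Y_J,Y_{2J},\dots,Y_{iJ}$. The number $L=\sum_{i=1}^K|e_i|\ge1$ does not depend on $J$. Choose $J$ with $L^{1/J}\le3/2$, and set $M_0=KJ$. On $\mathcal S$,

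$$Y_j=\sum_{i=1}^K(-1)^{i-1}e_iY_{j-iJ}\qquad(j\ge KJ).$$

By induction, every $Y_j$ is represented by a polynomial in the $M$ coordinates with weight at most $j$ and norm at most $L^{j/J}$. Hence $\Phi^{\rm top}$ has a representation with weight at most $N+1$ and norm $O(N^{2K}(3/4)^N)$.

*Removal of the highest weights.* Let $U$ be a monomial with $\nu\ge4$ factors. By (14) and $w_r>1/2$,

$$\mathcal AU-U=\kappa U+U',\qquad\kappa\ge\nu/2-1\ge\nu/4,$$

where $U'$ has smaller weight and $|U'|=O(\nu)$. Thus

$$U=(\mathcal A-1)(U/\kappa)-U'/\kappa,$$

and both $U/\kappa$ and $U'/\kappa$ have norm $O(1)$.

For large $N$, every monomial of weight above $N-2K$ has at least four factors. Applying the last identity in $2K+1$ rounds, one for each such weight, gives

$$\Phi^{\rm top}=(\mathcal AF-F+G)\circ X,\qquad|F|+|G|=O(N^{2K}(3/4)^N).$$

Here $F$ has weight at most $N+1$, and $G$ has weight at most $N-2K$.

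The control $(G\circ X)\mathbf v$ cancels $G\circ X$. Each $c_m^F$ is a fixed linear combination of the derivatives $\partial F/\partial Y_j$, so it has degree at most $N-1$ and $\|c_m^F\|_N=O(N|F|)$. A monomial with at most $N+1$ factors has first and second derivatives $O(N^2)$ on $\mathcal S$. By (12) and Taylor's theorem, $\mathbf c^F$ cancels $(\mathcal AF-F)\circ X$ with error $O(N^3|F|)$. All these contributions are exponentially small. □

## Appendix C
## Proof of Theorem 2

It suffices to treat the symmetrized protocol. A safe protocol reads at least one sample with positive probability, since otherwise $D=0$.

*Properties 1 and 2.* Take $\mathbf q=(1,0,\dots,0)$ and $\mathbf p=(1-(K-1)x,x,\dots,x)$ with $x=1/(2(N+K-1))$. For $1\le m\le N$, the bounds $1\le\lambda_m'\le N$ give

$$D_m\le(K-1)x\big(Nx-p_1\big)=-\frac{K-1}{4(N+K-1)}.\tag{15}$$

If the sample sizes are independent of the data, then $D=E[D_{\tau_1}]<0$. This proves property 1.

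In general, the first sum in (5) is nonnegative. The second equals $E[\mathbf p\cdot\mathbf s(N\mathbf q)-\mathbf p\cdot\mathbf s(\tau_0\mathbf q)]$, which is at most

$$E\sum_{i=1}^{K-1}\Big(\frac1{\tau_0+i}-\frac1{N+i}\Big)\le\frac{H_{K-1}\rho}N.$$

Combining $D>0$ with (15) proves property 2.

*Property 3.* Keep $\mathbf q$, and take $\mathbf p=(1-x,x,0,\dots,0)$. The probability of ending with $\tau_1=a$, $\tau_0=b$, and $j$ occurrences of value 2 has the form $\omega_j(a,b)x^j(1-x)^{a-j}$. Here $\omega_j\ge0$, and $\omega_0$ is symmetric. With $\sigma_j(a)=H_{a-j}-H_{a+K-1}$, this symmetry gives

$$\frac{dD}{dx}\Big|_{0}=\sum_{a,b}\omega_1(a,b)\big[\sigma_1(a)-\sigma_0(b)\big]-\frac12\sum_{a,b}\omega_0(a,b)(a-b)\big[\sigma_0(a)-\sigma_0(b)\big].\tag{16}$$

Safety requires (16) to be nonnegative. The second sum is nonnegative because $\sigma_0$ increases. Differentiating the total probability shows that $\sum\omega_1=\sum a\,\omega_0>0$. Hence some outcome with $\omega_1(a,b)>0$ has $\sigma_1(a)\ge\sigma_0(b)$. This is impossible if $1\le a\le Kb/(K-1)$, for then

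$$-\sigma_1(a)>\log\Big(1+\frac Ka\Big)\ge\log\Big(1+\frac{K-1}b\Big)>-\sigma_0(b).$$

*Property 4, binary case.* Let $K=2$ and $N\le2$. Since (16) is linear in the protocol, consider the symmetrization of a deterministic protocol that reads something. Let $(a,b)$ be its sample sizes when all samples have value 1, say with $a\ge b$.

Twice the first sum in (16) has one term for each sample read in that run, obtained by changing only that sample to value 2. Now $\sigma_1\le-5/6$ and $\sigma_0(b)=-1/(b+1)$. Each term is therefore at most $1/6$, and it is at most $-1/3$ if the other stream has already been read.

If $b=0$, twice (16) is at most $a/6-a^2/(a+1)<0$. For $(a,b)=(1,1),(2,1),(2,2)$, it is at most $-1/6,-1/6,-1/3$, respectively. Hence no protocol is safe.

*Property 4, general case.* Safety implies that the derivative of $D$ in each natural parameter of $\mathbf q$ vanishes at interior points with $\mathbf q=\mathbf p$. Writing $\bar{\mathbf s}=\mathbf s(\mathbf n_1)-\mathbf s(\mathbf n_0)$, this says

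$$E\big[(n_{0,k}-\tau_0p_k)\,\mathbf p\cdot\bar{\mathbf s}\big]=0.$$

Differentiate along $\mathbf q=\mathbf p$ in the $k$-th natural parameter, evaluate at the uniform pmf $\mathbf u$, and sum over $k$. With $\boldsymbol\xi_h=\mathbf n_h-\tau_h\mathbf u$, the result is

$$-E[\boldsymbol\xi_0\cdot\bar{\mathbf s}]=K\,E[V\,\mathbf u\cdot\bar{\mathbf s}],\qquad V=\boldsymbol\xi_0\cdot(\boldsymbol\xi_0+\boldsymbol\xi_1)-\tau_0\Big(1-\frac1K\Big).\tag{17}$$

Let $\bar\tau=E\tau_0=E\tau_1>0$. As the protocol runs, $\boldsymbol\xi_h$, $\boldsymbol\xi_0\cdot\boldsymbol\xi_1$, and $V$ are martingales, and $E\|\boldsymbol\xi_h\|^2\le\bar\tau$. Since $H_n\le n\le nH_n$, the left side of (17) is at least

$$E[\tau_0-\tau_0^2/K-\mathbf n_0\cdot\mathbf n_1]\ge\bar\tau(1-2N/K).$$

Reading stream 0 changes $V$ with conditional variance $\|2\boldsymbol\xi_0+\boldsymbol\xi_1\|^2/K$. For stream 1 the variance is $\|\boldsymbol\xi_0\|^2/K$. These squared norms are submartingales, and each stream is read at most $N$ times. Thus $EV^2\le6N\bar\tau/K$.

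After $m$ samples of stream $h$, the next increment of $\mathbf u\cdot\mathbf s(\mathbf n_h)$ has conditional mean in $[0,m/K^2]$ by (2). Its conditional variance is at most

$$K^{-3}\sum_k\Big(\frac{n_{h,k}}{n_{h,k}+1}\Big)^2\le\frac m{4K^3}.$$

Bounding the drift and martingale parts separately for both streams yields

$$\big(E(\mathbf u\cdot\bar{\mathbf s})^2\big)^{1/2}\le\sqrt{N\bar\tau/K^3}\,\big(1+N/\sqrt K\big).$$

The Cauchy–Schwarz inequality in (17) now gives

$$1\le(2+\sqrt6)N/K+\sqrt6N^2/K^{3/2}.$$

The right side is less than one if $N\le K^{3/4}/5$. □

## Appendix D
## Proof of Theorem 3

Identify $\mathbf p$ and $\mathbf q$ with their probabilities $x$ and $y$ of value 2.

*Upper bound.* Fix $M\ge M_0$, and put $n=N-M-1$ and $g=g_M$. Then $g(t)=g(1-t)$ and $g(1)=M/(M+1)$. Let $\mathbf c^*$ have the single nonzero entry $c_M^*=\Phi_n/g(1)$. Because $(n+1)\Phi_n$ is the probability that $n+1$ samples agree,

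$$0\le\hat c^*_M\le\beta^*:=\frac1{(n+1)g(1)}.$$

Define $Q(t)=g(t)-t\Phi_M'(t)/(n+1)=\sum_{i=0}^{M+1}Q_it^i$ and $\Psi=\sum_iQ_i\Phi_{n+i}/g(1)$. Then

$$g(1)\Psi'(t)=t^nQ(t)-(1-t)^nQ(1-t)=g\Phi_n'-\Phi_n\Phi_M'.$$

By (8), the quantity $g(1)[\Delta_{\mathbf c^*}+\Psi(x)-\Psi(y)]$ equals

$$\Phi_n(x)B_M+\int_x^y\big[(g(x)-g(t))\Phi_n'(t)+(\Phi_n(t)-\Phi_n(x))\Phi_M'(t)\big]dt.$$

Let $\kappa(t)=\sum_{i<N}(t^i+(1-t)^i)$, so that $B_N=\int_y^x(x-t)\kappa(t)\,dt$. Factoring differences of powers gives

$$|\Phi_n(t)-\Phi_n(x)|\le\frac{|t-x|\kappa(t)}{n+1},\qquad|\Phi_n'(t)|\le\frac{\kappa(t)}{n+1}.$$

Since also $B_M\le B_N$, the control $\mathbf c^*$ cancels $\Psi$ with error $O(1/N)$.

The coefficients of $\Phi_N-\Psi$ sum to $1-Q(1)/g(1)=O(1/N)$. Lemma 3 therefore cancels $\Phi_N-\Psi$ by a control $\mathbf c$ with $\beta=O(N^{-3/2})$. The protocol (10) is safe, and its cost is at most $N\epsilon=2(M+1)/M+o(1)$. Let $N\to\infty$ and then $M\to\infty$.

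*Lower bound.* Suppose that safe symmetric protocols of cost at most a fixed $\rho$ exist for infinitely many $N$. Markov's inequality gives, for all pmfs,

$$P(\tau_h\le m)\le\frac\rho{N-m}.\tag{18}$$

When $x=y$, symmetry allows $\rho/2$ in place of $\rho$.

Fix $\Lambda>0$ and take $x,y\le\Lambda/N$. If $j$ of $m<N$ samples have value 2, then (2) becomes

$$d_{\mathbf n}(x,y)=\frac{((m+2)x-j-1)((m+2)y-j-1)}{(j+1)(m-j+1)(m+2)}=O\Big(\frac{(j+1)^2}{(m+1)^2}\Big).$$

Here and below, constants may depend on $\Lambda$ and $\rho$.

Let $\gamma_{m,j}$ be the probability of $\tau_h\le m$, given that $j$ of the first $m$ samples of stream $h$ have value 2. It depends only on the parameter of the other stream. Applying (18) with parameter $1/2$ for stream $h$ shows that $\gamma_{m,j}\le2^m\rho/(N-m)$.

Put $m_0=\lfloor\frac12\log_2N\rfloor$ and $j_0=2+m_0^{1/4}$. In either sum of (5), three groups of terms contribute $o(1/N)$.

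- For $j\ge j_0$, the probability of the count $j$ is at most $(m/N)^2\Lambda^j/j!$. These terms total $O\big(N^{-1}\sum_{j\ge j_0}(j+1)^2\Lambda^j/j!\big)$.
- For $j<j_0$ and $m\ge m_0$, (18) bounds the total by $O\big(j_0^2/(Nm_0)+j_0^2N^{-2}\log N\big)$.
- For $j\ge1$ and $m<m_0$, the bound on $\gamma_{m,j}$ gives a total of $O(m_0^22^{m_0}/N^2)$.

Only the terms with $j=0$ and $m<m_0$ remain. Define

$$a(x)=N\sum_{m<m_0}\frac{\gamma_{m,0}(x)}{(m+1)(m+2)}.$$

The case $x=y$ of (18) gives $0\le a(x)\le\rho/2+o(1)$. Equation (5) now reads

$$ND(x,y)=ND_N(x,y)+a(x)-a(y)+o(1).$$

Fix an integer $I\ge1$, and let $x_i=i\Lambda/(IN)$. Sum the inequalities $ND(x_i,x_{i-1})>0$ over $1\le i\le I$. By Lemma 1, the Bregman terms total at most $\Lambda^2/I$, while the $\Phi_N$ and $a$ terms telescope. Since $N[\Phi_N(\Lambda/N)-\Phi_N(0)]\to e^{-\Lambda}-1$,

$$0\le\Lambda^2/I+e^{-\Lambda}-1+\rho/2.$$

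Letting $I\to\infty$ and then $\Lambda\to\infty$ gives $\rho\ge2$. □

## References

[1] L. Kaplan and M. Ivanovska, "Efficient belief propagation in second-order Bayesian networks for singly-connected graphs," *International Journal of Approximate Reasoning*, vol. 93, pp. 132–152, 2018.

[2] F. Cerutti, L. M. Kaplan, A. Kimmig, and M. Şensoy, "Handling epistemic and aleatory uncertainties in probabilistic circuits," *Machine Learning*, 2022.

[3] L. M. Kaplan and J. Z. Hare, "Asymptotic analysis of uncertain naïve Bayes via second-order probabilities," in *International Conference on Information Fusion*, 2024.

[4] Y.-B. Chan and P. Hall, "Scale adjustments for classifiers in high-dimensional, low sample size settings," *Biometrika*, vol. 96, no. 2, pp. 469–478, 2009.

[5] S. Huang, T. Tong, and H. Zhao, "Bias-corrected diagonal discriminant rules for high-dimensional classification," *Biometrics*, vol. 66, pp. 1096–1106, 2010.

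[6] C. A. T. Ferro, "Fair scores for ensemble forecasts," *Quarterly Journal of the Royal Meteorological Society*, vol. 140, pp. 1917–1923, 2014.

[7] R. Frongillo, D. Kimpara, and B. Waggoner, "Proper losses for discrete generative models," arXiv:2211.03761, 2022.

[8] M. H. DeGroot, "Unbiased sequential estimation for binomial populations," *Annals of Mathematical Statistics*, vol. 30, no. 1, pp. 80–101, 1959.

[9] R. Blagus and L. Lusa, "Class prediction for high-dimensional class-imbalanced data," *BMC Bioinformatics*, vol. 11, art. 523, 2010.

[10] C. K. Aridas, S. Karlos, V. G. Kanas, N. Fazakis, and S. B. Kotsiantis, "Uncertainty based under-sampling for learning naive Bayes classifiers under imbalanced data sets," *IEEE Access*, vol. 8, pp. 2122–2133, 2019.

[11] D. J. Lizotte, O. Madani, and R. Greiner, "Budgeted learning of naive-Bayes classifiers," in *Uncertainty in Artificial Intelligence*, 2003.

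[12] J. O. Berger and R. L. Wolpert, *The Likelihood Principle*, 2nd ed. Institute of Mathematical Statistics, 1988.

[13] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Transactions on Modeling and Computer Simulation*, vol. 4, no. 2, pp. 213–219, 1994.

[14] L. J. Savage, "Elicitation of personal probabilities and expectations," *Journal of the American Statistical Association*, vol. 66, no. 336, pp. 783–801, 1971.
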